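# An elementary proof of the sure screening property of partition-based screening

Claude

*Autonomous unpublished manuscript*

## Summary

Partition-based screening ranks covariates by their coefficients in generalized linear models fitted group by group. We give an elementary proof of its sure screening theorem, with the original probability bounds. The assumptions are group versions of the usual regularity conditions for marginal screening, including bounded information and quadratic growth of the risk on a cube of fixed width. We locate each estimator by evaluating the sample score at finitely many nonrandom points. Bernstein's inequality for a scalar average then replaces symmetrization, contraction and concentration of suprema. The constants are uniform over all group sizes that the conditions permit. These sizes may diverge in linear regression but are bounded in logistic regression, where an example shows that some restriction is unavoidable.

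**Keywords:** Bernstein's inequality; Convexity; Generalized linear model; Partition; Sure screening.

## 1. Introduction

When covariates greatly outnumber observations, model selection is commonly preceded by a screening step, which should retain every active covariate with high probability. This sure screening property was established for marginal correlations by Fan & Lv (2008), for marginal generalized linear models by Fan & Song (2010), and for fits with a conditioning set by Barut et al. (2016). Kang et al. (2017) proposed fitting one model to each group in a partition of the covariates. Their main result, Theorem 3, gives uniform convergence of the fitted coefficients and the sure screening property.

The difficult step in such results is an exponential bound for the maximum likelihood estimator in a misspecified model. The standard tool is Theorem 1 of Fan & Song (2010). Its proof controls the supremum of the centred loglikelihood over a ball by symmetrization, the contraction theorem (Ledoux & Talagrand, 1991) and a concentration theorem for empirical processes (Massart, 2000).

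A one-parameter example suggests that this supremum is unnecessary. Suppose that the sample risk is convex, and take the two nonrandom points at which the population risk has slopes $-\lambda$ and $\lambda$. If the sample slope is in error by less than $\lambda$ at both points, the estimator lies between them. Only two averages need to be controlled. We extend this argument to $d$ parameters by using points at which the population gradient is $\lambda v$, for at most $3^d$ unit vectors $v$.

The use of convexity to pass from pointwise statements to statements about minimizers is classical (Haberman, 1989; Niemiro, 1992; Hjort & Pollard, 1993), although the argmin bound of Hjort & Pollard still involves a supremum over a ball. Enclosing a minimizer by supporting hyperplanes is the cutting-plane idea of Kelley (1960). The closest finite-sample argument known to us is that of Carmon et al. (2023), who combine the gradient at the population optimum with Bernstein's inequality for Bregman divergences on a fine net. We use only gradients, and the mesh of our net is fixed. Truncation of the covariates follows Fan & Song (2010).

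Kang et al. (2017) list their regularity conditions, A.1–A.6, in a supplement that we could not consult, and attribute them to Fan & Song (2010) and Barut et al. (2016). We therefore state and use the group versions of the conditions in those two papers. Under them we prove both parts of Theorem 3, with no separate assumption on group size. The only result that we quote is Bernstein's inequality.

## 2. Screening along a partition

Let $(X_i,Y_i)$ $(i=1,\ldots,n)$ be independent copies of $(X,Y)$, and write $E_n$ for the sample average. The components $X_j$ $(j=1,\ldots,p)$ of $X$ have mean zero and variance one. Given $X$, the response follows a linear exponential family with natural parameter $\eta=\beta_0+X^{\mathrm T}\beta$ and a fixed cumulant function $b$, twice continuously differentiable on $\mathbb R$. Put $l(t,y)=yt-b(t)$ and $\mathcal M=\{j:\beta_j\ne0\}$.

The covariates are divided into $G$ groups. Covariate $j$ belongs to group $g_j$, whose other members form the vector $X^*_{-j}$. Group $g$ has size $S_g$ and covariate vector $X_g^*$. The dimension, the partition and the law of $(X,Y)$ may depend on $n$. Constants never depend on $n$, $g$ or $j$.

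Let $d_g=S_g+1$ and $Z_g=(1,X_g^{*\mathrm T})^{\mathrm T}$, and define the population and sample risks
$$
F_g(\theta)=-E\{l(Z_g^{\mathrm T}\theta,Y)\},\qquad \hat F_g(\theta)=-E_n\{l(Z_g^{\mathrm T}\theta,Y)\}.
$$
Fix constants $B,\varepsilon>0$. As in Barut et al. (2016), the minimizer $\bar\theta_g$ of $F_g$ is an interior point of the cube $\mathcal B_g=[-B,B]^{d_g}$, so that
$$
E[\{Y-b'(Z_g^{\mathrm T}\bar\theta_g)\}Z_g]=0. \tag{1}
$$

Let $\hat\theta_g$ minimize $\hat F_g$ over a set $\Theta_g$. We allow $\Theta_g=\mathcal B_g$. We also allow $\Theta_g=\mathbb R^{d_g}$, provided that the cube contains the ball of radius $\varepsilon$ about $\bar\theta_g$. Nonexistence of $\hat\theta_g$ counts as a failure in all probability bounds.

The coefficients of $X_j$ in $\bar\theta_{g_j}$ and $\hat\theta_{g_j}$ are denoted by $\bar\beta_j$ and $\hat\beta_j$. The selected set is $\widehat{\mathcal M}_\gamma=\{j:|\hat\beta_j|\ge\gamma\}$.

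## 3. Sure screening properties

We begin at the population level. Following Kang et al. (2017), write $E_{b'}(Y\mid\xi)=b'(a_0+a_1^{\mathrm T}\xi)$, where the coefficients make $Y-b'(a_0+a_1^{\mathrm T}\xi)$ orthogonal to $1$ and $\xi$. Fix $0\le\kappa<1/2$. Their first three conditions are as follows.

*Condition 1.* For some $c_0>0$ and every $j\in\mathcal M$,
$$
\big|E[X_j\{E_{b'}(Y\mid X^*_{-j},X_j)-E_{b'}(Y\mid X^*_{-j})\}]\big|>c_0n^{-\kappa}.
$$

*Condition 2.* The function $b'$ has Lipschitz constant $L$.

*Condition 3.* For every $j$, $E(X_j^2)\le M$.

These give their Theorem 2, which we reprove with an explicit constant.

**Proposition 1.** *Under Conditions 1–3, $\min_{j\in\mathcal M}|\bar\beta_j|>c_2n^{-\kappa}$ for a constant $c_2>0$. One may take $c_2=c_0/(LM)$.*

The regularity conditions involve positive constants $\Lambda,V,r_0,r_1,s_0,s_1,t_0,\alpha$ and a truncation level $R_n\ge\max(t_0,1)$. The norm $\|\cdot\|$ is Euclidean.

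*Condition R1.* The function $b''$ is positive, and $\lambda_{\max}[E\{b''(Z_g^{\mathrm T}\theta)Z_gZ_g^{\mathrm T}\}]\le\Lambda$ for $\theta\in\mathcal B_g$.

*Condition R2.* For $\theta\in\mathcal B_g$, $F_g(\theta)-F_g(\bar\theta_g)\ge V\|\theta-\bar\theta_g\|^2$.

*Condition R3.* For $t\ge t_0$, $\mathrm{pr}(|X_j|>t)\le r_1\exp(-r_0t^\alpha)$. In addition,
$$
E\exp\{b(\eta+s_0)-b(\eta)\}+E\exp\{b(\eta-s_0)-b(\eta)\}\le s_1.
$$

*Condition R4.* For some $y$, the function $l(\cdot,y)$ has Lipschitz constant $r_{g,n}$ on $[-T_g,T_g]$, where $T_g=B(1+S_gR_n)$. This interval is the range of the linear predictor for parameters in $\mathcal B_g$ and covariates bounded by $R_n$.

*Condition R5.* Uniformly in $g$ and in $\theta\in\mathcal B_g$ with $\|\theta-\bar\theta_g\|\le\varepsilon$,
$$
E\{b(Z_g^{\mathrm T}\theta)I(\|X_g^*\|_\infty>R_n)\}=o(n^{-2\kappa}).
$$

These correspond to Conditions A′–C′ and D of Fan & Song (2010) and Condition 2 of Barut et al. (2016), with two relaxations. Those papers require the Lipschitz bound for every response below a truncation level, and they require the rate $o(n^{-1})$ in Condition R5.

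**Theorem 1.** *Let $Q_{g,n}=n^{1-2\kappa}(R_nr_{g,n})^{-2}$. Suppose that Conditions R1–R5 hold and that $\min_gQ_{g,n}\to\infty$. For each $a>0$ there is a constant $c_3>0$ such that, for all $n$ and $g$,*
$$
\mathrm{pr}(\|\hat\theta_g-\bar\theta_g\|\ge an^{-\kappa})\le\exp(-c_3d_gQ_{g,n})+nS_gr_1\exp(-r_0R_n^\alpha). \tag{2}
$$
*Taking $a=c_2/2$ gives the following.*

*(i) For any $c_2>0$, with $r_2=\sum_{g=1}^GS_g(S_gr_1+s_1)$,*
$$
\mathrm{pr}\Big(\max_{1\le j\le p}|\hat\beta_j-\bar\beta_j|\ge c_2n^{-\kappa}/2\Big)\le\sum_{g=1}^GS_g\exp(-c_3Q_{g,n})+nr_2\exp(-r_0R_n^\alpha).
$$

*(ii) Suppose also that Conditions 1–3 hold. Take $c_2$ from Proposition 1 and $\gamma=c_4n^{-\kappa}$ with $c_4\le c_2/2$. Then, with $r_3=\sum_{j\in\mathcal M}(S_{g_j}r_1+s_1)$,*
$$
\mathrm{pr}(\mathcal M\subset\widehat{\mathcal M}_\gamma)\ge1-\sum_{j\in\mathcal M}\exp(-c_3Q_{g_j,n})-nr_3\exp(-r_0R_n^\alpha).
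$$

Parts (i) and (ii) are the conclusions of Theorem 3 of Kang et al. (2017). Inequality (2) is stronger, since it controls the Euclidean error and has an extra factor $d_g$ in the exponent.

The proof, given in the Appendix, rests on a deterministic lemma.

**Lemma 1.** *Let $\Theta\subset\mathbb R^d$ be closed and convex, let $\bar\theta\in\Theta$, and let $f$ be differentiable on $\mathbb R^d$. Suppose that, for some $\lambda,\rho>0$,*
$$
f(\theta)-f(\bar\theta)>\lambda\rho\qquad(\theta\in\Theta,\ \|\theta-\bar\theta\|=\rho). \tag{3}
$$
*Then there are a set $N$ of at most $3^d$ unit vectors and points $\theta_v\in\Theta$ $(v\in N)$, with $\|\theta_v-\bar\theta\|<\rho$, that have the following property. Any differentiable convex function $\hat f$ satisfying*
$$
w^{\mathrm T}\{\nabla\hat f(\theta_v)-\nabla f(\theta_v)\}\le\lambda/8\qquad(v,w\in N) \tag{4}
$$
*attains its minimum over $\Theta$, and every minimizer is at distance less than $5\rho$ from $\bar\theta$.*

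In our application, (4) consists of at most $9^d$ inequalities for scalar averages. The next lemma bounds the factors in their summands.

**Lemma 2.** *Under Conditions R1–R4 there is a constant $C_0$ such that $H_g=C_0R_nr_{g,n}d_g^{-1/2}$ satisfies*
$$
R_nd_g^{1/2}\le H_g,\qquad |b'(Z_g^{\mathrm T}\theta)|\le H_g
$$
*whenever $\|X_g^*\|_\infty\le R_n$, $\theta\in\mathcal B_g$ and $\|\theta-\bar\theta_g\|\le\varepsilon$.*

For bounded group sizes, Lemma 2 follows at once from the Lipschitz condition. The rest of its proof serves only to keep $c_3$ fixed when the sizes diverge.

## 4. Discussion

Lemma 2 implies that $d_g\le C_0r_{g,n}$. In linear regression this is no restriction, because $r_{g,n}\ge T_g\ge Bd_g$. In logistic regression one may take $r_{g,n}=1$, so the regularity conditions themselves force the group sizes to be bounded.

Some restriction is needed in the logistic case, whatever form the conditions take. Consider a single group of $n-1$ independent standard normal covariates, with $\beta_0=0$, $\beta=0$ and $0<\kappa<1/2$. Then $\bar\theta_1=0$. Almost surely, the covariate columns span a hyperplane $u^\perp\subset\mathbb R^n$ with every $u_i\ne0$. With probability $1-2^{1-n}$, the numbers $(2Y_i-1)u_i$ are not all of one sign, in which case $u^\perp$ contains a vector with signs $2Y_i-1$. Moving the slopes in the corresponding direction strictly increases the likelihood from every starting point.

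On this event no unconstrained estimator exists, and every estimator over the cube has $\max_j|\hat\beta_j|=B$. Yet the right-hand side in (i) tends to zero for $\alpha=2$, $r_{1,n}=1$ and $R_n=n^{(1-2\kappa)/4}$. Thus (i) cannot hold for logistic groups of arbitrary size, and the remark on exponentially large groups that follows Theorem 3 of Kang et al. (2017) needs qualification.

Moderately growing logistic groups can still be treated. Apart from Lemma 2, our proof uses Condition R2 only for $\|\theta-\bar\theta_g\|\le\varepsilon$. For logistic regression, the conclusion of that lemma holds trivially with $r_{g,n}=d_g$ and $C_0=1$. With this choice, Theorem 1 remains valid under the local form of Condition R2 and the other conditions, provided that $R_n\max_gd_g=o(n^{1/2-\kappa})$. The local form also suffices for any family when the group sizes are bounded, since that case of Lemma 2 does not use Condition R2.

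## Appendix

### Preliminaries

We drop the subscripts $g$ and $n$ where possible, and write $r=r_{g,n}$. The positive constants $c$ and $C$ may change between occurrences.

Since $E(e^{\pm s_0Y}\mid X)=\exp\{b(\eta\pm s_0)-b(\eta)\}$, Condition R3 gives $E(e^{s_0|Y|})\le s_1$. Together with the covariate tail bound and Condition R1 at $\theta=0$, this yields
$$
E|Y|^k\le k!\,s_1s_0^{-k},\qquad E(X_j^4)\le C,\qquad E\{(w^{\mathrm T}Z)^2\}\le\Lambda/b''(0)\quad(\|w\|=1). \tag{A1}
$$

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Corollary 2.11). If $E|\zeta|^k\le k!\,\sigma^{k-1}/2$ for all integers $k\ge2$, then the average of $n$ independent copies of $\zeta$ satisfies
$$
\mathrm{pr}\{E_n(\zeta)-E(\zeta)\ge t\}\le\exp\Big\{-\frac{nt^2}{2\sigma(1+t)}\Big\}\qquad(t>0). \tag{A2}
$$

### Proof of Proposition 1

Fix $j\in\mathcal M$ and let $\bar\eta=Z_{g_j}^{\mathrm T}\bar\theta_{g_j}$. By (1), $E_{b'}(Y\mid X^*_{-j},X_j)=b'(\bar\eta)$. Write $E_{b'}(Y\mid X^*_{-j})=b'(\tilde\eta)$, where $\tilde\eta$ is affine in $X^*_{-j}$.

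The difference $D=b'(\bar\eta)-b'(\tilde\eta)$ is orthogonal to $1$ and $X^*_{-j}$. Because $b'$ is nondecreasing and Lipschitz, $D^2\le LD(\bar\eta-\tilde\eta)$. Hence
$$
\{E(DX_j)\}^2\le ME(D^2)\le LM\,E\{D(\bar\eta-\tilde\eta)\}=LM\bar\beta_jE(DX_j).
$$
Condition 1 now gives $|\bar\beta_j|\ge|E(DX_j)|/(LM)>c_0n^{-\kappa}/(LM)$. $\square$

### Proof of Lemma 1

Translate so that $\bar\theta=0$. Let $N$ be a maximal set of unit vectors at mutual distances at least one. The open balls of radius $1/2$ about these vectors are disjoint and lie in a ball of radius $3/2$, so the usual volume comparison gives $|N|\le3^d$. By maximality, every unit vector is within distance one of $N$, and therefore
$$
\max_{v\in N}v^{\mathrm T}x\ge\|x\|/2\qquad(x\in\mathbb R^d). \tag{A3}
$$

Let $\theta_v$ minimize $f(\theta)-\lambda v^{\mathrm T}\theta$ over $\{\theta\in\Theta:\|\theta\|\le\rho\}$. By (3), this objective is larger at every feasible point of norm $\rho$ than at zero, so $\|\theta_v\|<\rho$. A short step from $\theta_v$ towards any point of $\Theta$ is thus feasible, whence
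$$
\nabla f(\theta_v)^{\mathrm T}(\theta-\theta_v)\ge\lambda v^{\mathrm T}(\theta-\theta_v)\qquad(\theta\in\Theta).
$$

Suppose that (4) holds. By (A3), $\|\nabla\hat f(\theta_v)-\nabla f(\theta_v)\|\le\lambda/4$ for every $v\in N$. Given $\theta\in\Theta$ with $\|\theta\|\ge5\rho$, choose $v\in N$ with $v^{\mathrm T}\theta\ge\|\theta\|/2$. Convexity gives
$$
\begin{aligned}
\hat f(\theta)-\hat f(\theta_v)&\ge\nabla\hat f(\theta_v)^{\mathrm T}(\theta-\theta_v)\\
&\ge\lambda v^{\mathrm T}(\theta-\theta_v)-\frac\lambda4\|\theta-\theta_v\|>\frac\lambda4(\|\theta\|-5\rho)\ge0.
\end{aligned}
$$
So no such $\theta$ is a minimizer, and the minimum over the compact set $\{\theta\in\Theta:\|\theta\|\le5\rho\}$ is the minimum over $\Theta$. $\square$

### Proof of Theorem 1

Fix a group. Let $J=I(\|X_g^*\|_\infty\le R)$ and $\pi=\mathrm{pr}(J=0)$, so that $\pi\le Sr_1\exp(-r_0R^\alpha)$. We may assume that $n\pi\le1$, since otherwise (2) is trivial. The quantity $H$ in Lemma 2, which is proved below, satisfies
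$$
H^2\ge d,\qquad n^{1-2\kappa}/H^2=dQ/C_0^2. \tag{A4}
$$
In particular, $d/n=o(n^{-2\kappa})$ uniformly in $g$.

We apply Lemma 1 with
$$
f(\theta)=-E\{l(Z^{\mathrm T}\theta,Y)J\},\qquad \hat f(\theta)=-E_n\{l(Z^{\mathrm T}\theta,Y)J\},
$$
$\rho=\min(a/5,\varepsilon)n^{-\kappa}$ and $\lambda=V\rho/2$. Since $ZJ$ is bounded, $f$ can be differentiated under the expectation.

Every $\theta\in\Theta$ within distance $\rho$ of $\bar\theta$ belongs to $\mathcal B$. When the distance equals $\rho$, Conditions R2 and R5 and the Cauchy–Schwarz inequality give
$$
f(\theta)-f(\bar\theta)\ge V\rho^2-o(n^{-2\kappa})-\rho\{\pi E(Y^2\|Z\|^2)\}^{1/2}.
$$
By (A1), the last term is at most $C\rho(d/n)^{1/2}=o(n^{-2\kappa})$. Thus (3) holds for all $g$ once $n$ is large.

The points $\theta_v$ are nonrandom, and the left-hand side of (4) is $E_n(\zeta)-E(\zeta)$, where
$$
\zeta=\{b'(Z^{\mathrm T}\theta_v)-Y\}(w^{\mathrm T}Z)J.
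$$
Lemma 2 gives $|w^{\mathrm T}Z|J\le H$ and $|\zeta|\le H(|w^{\mathrm T}Z|J+|Y|)$. Using (A1) and $H\ge1$, we obtain, for a constant $C_1$ and all $k\ge2$,
$$
E|\zeta|^k\le(2H)^k(CH^{k-2}+k!\,s_1s_0^{-k})\le k!\,(C_1H^2)^{k-1}/2.
$$
By (A2) with $t=\lambda/8$, and by (A4), each inequality in (4) fails with probability at most $\exp(-cdQ)$. Moreover, $\hat f=\hat F$ outside an event of probability at most $n\pi$. Since $5\rho\le an^{-\kappa}$ and $\min_gQ_{g,n}\to\infty$, Lemma 1 gives, for large $n$,
$$
\mathrm{pr}(\|\hat\theta-\bar\theta\|\ge an^{-\kappa})\le9^de^{-cdQ}+n\pi\le e^{-cdQ/2}+n\pi.
$$
Only finitely many pairs $(n,g)$ remain. For these, decreasing $c_3$ makes the right-hand side of (2) at least one. This proves (2).

Now take $a=c_2/2$. Summing (2) over all groups gives (i). For (ii), Proposition 1 shows that an index $j\in\mathcal M$ is selected whenever $|\hat\beta_j-\bar\beta_j|<c_2n^{-\kappa}/2$. It therefore suffices to sum (2), with $g=g_j$, over $j\in\mathcal M$. $\square$

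### Proof of Lemma 2

The function $h(t)=\{b(t)+b(-t)\}/2-b(0)$ is even and strictly convex, with $h(0)=0$. Monotonicity of $b'$ and the inequalities $|y-b'(\pm T)|\le r$ give
$$
|b'(t)|\le|b'(0)|+2h'(|t|),\qquad r\ge h'(T)\ge h'(B)>0. \tag{A5}
$$
If the group sizes are bounded over $n$ and $g$, then $d\le Cr$ and $|b'(t)|\le Cr$ for $|t|\le T$, which proves the lemma in this case.

Suppose that the sizes are unbounded. We show that $h$ must then grow quadratically. By Condition R2, convexity of $b$ and (A1),
$$
V\|\bar\theta\|^2\le F(0)-F(\bar\theta)\le E[\{Y-b'(0)\}Z^{\mathrm T}\bar\theta]\le C\|\bar\theta\|.
$$
Hence $\|\bar\theta\|$ and $F(0)-F(\bar\theta)$ are uniformly bounded.

Given $t>0$, choose $n$ and $g$ with $Bd^{1/2}\ge t$. Let $\xi$ be uniform on $\{-1,1\}^d$ and independent of $(X,Y)$, and put $W=d^{-1/2}Z^{\mathrm T}\xi$. Then $W$ is symmetric, $E(W^2)=1$ and $E(W^4)\le3d^{-2}E\|Z\|^4\le C$. Hölder's inequality gives $E|W|\ge c$, as in the usual proof of Khintchine's inequality.

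The point $\theta=td^{-1/2}\xi$ lies in $\mathcal B$, and the average of $F(\theta)-F(0)$ over $\xi$ is $E\{h(tW)\}$. Condition R2 bounds this average from below. Taylor's formula and Condition R1 bound it from above, since the linear term averages to zero. Thus
$$
Vt^2-C\le E\{h(tW)\}\le\Lambda t^2/2,
$$
with constants independent of $t$.

Jensen's inequality now gives $h(ct)\le\Lambda t^2/2$. As $t$ was arbitrary, $h(t)\le Ct^2$ on $\mathbb R$. For a sufficiently large constant $K$, it follows that
$$
Vt^2-C\le h(Kt)+Ct^2E\{W^2I(|W|>K)\}\le h(Kt)+Vt^2/2,
$$
because the expectation is at most $E(W^4)/K^2$. So $h(t)\ge ct^2$ for large $t$.

By convexity, $h(t)/t\le h'(t)\le h(2t)/t$ for $t>0$. Together with $h'(B)>0$, these bounds give $h'(t)\le Ct$ for $t\ge0$ and $h'(t)\ge ct$ for $t\ge B$.

Return to an arbitrary group. By (A5), $r\ge cT\ge cBd$, so $Rd^{1/2}\le CRrd^{-1/2}$. For the covariates and parameters in the lemma, $|Z^{\mathrm T}\theta|\le Rd^{1/2}(\|\bar\theta\|+\varepsilon)$. Another use of (A5) gives $|b'(Z^{\mathrm T}\theta)|\le CRd^{1/2}$, which completes the proof. $\square$

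## References

Barut, E., Fan, J. & Verhasselt, A. (2016). Conditional sure independence screening. *J. Am. Statist. Assoc.* **111**, 1266–77.

Boucheron, S., Lugosi, G. & Massart, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford: Oxford University Press.

Carmon, D., Livni, R. & Yehudayoff, A. (2023). The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398.

Fan, J. & Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Statist. Soc.* B **70**, 849–911.

Fan, J. & Song, R. (2010). Sure independence screening in generalized linear models with NP-dimensionality. *Ann. Statist.* **38**, 3567–604.

Haberman, S. J. (1989). Concavity and estimation. *Ann. Statist.* **17**, 1631–61.

Hjort, N. L. & Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report; arXiv:1107.3806.

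Kang, J., Hong, H. G. & Li, Y. (2017). Partition-based ultrahigh-dimensional variable screening. *Biometrika* **104**, 785–800.

Kelley, J. E. (1960). The cutting-plane method for solving convex programs. *J. Soc. Indust. Appl. Math.* **8**, 703–12.

Ledoux, M. & Talagrand, M. (1991). *Probability in Banach Spaces*. Berlin: Springer.

Massart, P. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Prob.* **28**, 863–84.

Niemiro, W. (1992). Asymptotics for M-estimators defined by convex minimization. *Ann. Statist.* **20**, 1514–33.
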